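# A short convergence proof for the boundary-distance method for box-constrained nonlinear semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Komatsu and Yamashita proved that their iterative method for box-constrained nonlinear semidefinite programs drives a first-order optimality gap to zero along the whole sequence of iterates. We give a short, self-contained proof for the same algorithm and the same class of objective functions. The main observation is that the objective function minus a small multiple of the cube of the gap never increases. This fact takes one line to check, and it replaces the usual argument with two interlaced subsequences. It also bounds the gap at every iterate by the decrease of the objective function that is still to come.

**Keywords:** Nonlinear semidefinite programming, Box constraint, Global convergence, Merit function

**AMS Classification:** 90C22, 90C30

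## 1 Introduction

We consider the box-constrained semidefinite program

$$
\min\ f(X)\quad\text{subject to}\quad X\in\mathcal F:=\{X\in\mathbb S^n : O\preceq X\preceq I\}. \tag{1}
$$

Here $\mathbb S^n$ is the space of real symmetric matrices of order $n$, $\preceq$ is the positive semidefinite order, and $f$ is of class $C^2$ on a neighborhood of $\mathcal F$. Convexity of $f$ is not assumed. First-order optimality is measured by the gap

$$
g(X):=\max_{Y\in\mathcal F}\ \langle \nabla f(X)\mid X-Y\rangle . \tag{2}
$$

The gap is nonnegative on $\mathcal F$, and its zeros are the first-order stationary points of (1).

Xu, Sun and Qi [10] solved (1) by a feasible direction method. For bounds on a vector variable, Coleman and Li [2] had scaled the steps of a trust-region method by the distance to the boundary. Komatsu and Yamashita [6] carried this scaling over to matrices through a search direction $D(X)$. Their main result [6, Theorems 3.6 and 3.7] is that the iterates $X^k$ satisfy

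$$
N(X^k):=\langle\nabla f(X^k)\mid D(X^k)\rangle\to0
\qquad\text{and}\qquad
\underline f(X^k):=-g(X^k)\to0 .
$$

Their proof, the only one we know for this method, rests on six lemmas and follows the classical trust-region scheme. One first finds a subsequence along which the optimality measure tends to zero. One then excludes oscillation by summing step lengths over selected blocks of iterations. These blocks lie between two interlaced subsequences in [6] and in Conn, Gould and Toint [3, Theorem 6.4.6]. In Nocedal and Wright [7, Theorem 4.6], they end at the first exit from a ball. The recent analysis of Rieussec and Bastin [8, Theorem 2.4] also relies on these arguments. Curtis, Lubberts and Robinson [4] avoid the second stage for unconstrained problems, but they change the radius update, so their analysis does not cover the method of [6].

In this paper, we leave the algorithm as it is and show that

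$$
f(X^k)-\theta\, g(X^k)^3
$$

is non-increasing for an explicit $\theta>0$. The proof compares only two consecutive iterates, and the full limit follows at once from the subsequential one. The preparation is also shorter. One two-sided inequality between $N$ and $g$ replaces the four equivalent optimality conditions of [6]. The bound on $\|D(X)\|_F$ comes from the diameter of $\mathcal F$. The sign of one derivative replaces the three-case estimate of the model decrease.

Several ingredients are not new. The matrix facts in Section 2 are condensed from [6], and the lower bound on the radius in Section 3.1 is the textbook argument [3, Section 6.4]. The cube is borrowed from Tao's variant of Barbălat's lemma [9] (see also Farkas and Wegner [5, Lemma 6]), where a function $u$ is controlled through $(u^3)'=3u^2u'$. For stochastic gradient methods, Bottou, Curtis and Nocedal [1, Corollary 4.12] similarly obtain a full limit by controlling the increments of the squared gradient norm. No result from these works is assumed in our proofs.

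Section 2 describes the search direction and the method. Section 3 proves the convergence theorem, and Section 4 contains closing remarks.

### 1.1 Notation and preliminaries

We write $\langle A\mid B\rangle:=\operatorname{Trace}(A^TB)$ and $\|A\|_F:=\langle A\mid A\rangle^{1/2}$. The Hessian of $f$, as a bilinear form on $\mathbb S^n$, is written $\langle A\mid\nabla^2f(X)\mid B\rangle$. Since $\mathcal F$ is compact, $f$ is bounded on $\mathcal F$, and there is $M\ge1$ such that

$$
\|\nabla f(X)\|_F\le M,\qquad
|\langle A\mid\nabla^2f(X)\mid B\rangle|\le M\|A\|_F\|B\|_F
$$

for all $X\in\mathcal F$ and $A,B\in\mathbb S^n$. In particular, $\nabla f$ is $M$-Lipschitz on the convex set $\mathcal F$. For $X,Y\in\mathcal F$, the eigenvalues of $X-Y$ lie in $[-1,1]$, so

$$
\|X-Y\|_F\le\sqrt n. \tag{3}
$$

The gap is Lipschitz on $\mathcal F$ with constant $L:=M(\sqrt n+1)$. Indeed, if $Y$ attains the maximum in (2) at $X$, then for $X'\in\mathcal F$,

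$$
g(X)-g(X')\le\langle\nabla f(X)-\nabla f(X')\mid X-Y\rangle+\langle\nabla f(X')\mid X-X'\rangle\le L\|X-X'\|_F. \tag{4}
$$

For $X\in\mathcal F$, take an eigenvalue decomposition

$$
\nabla f(X)=P\Gamma P^T,\qquad P=(P_+\ \ P_-),\qquad \Gamma=\operatorname{diag}(\Gamma_+,\Gamma_-),
$$

where $P$ is orthogonal, $\Gamma_+$ holds the positive eigenvalues, and $\Gamma_-$ holds the others. Either block may be empty. We let $\gamma\le M$ be the largest absolute value of an eigenvalue. Absolute values of diagonal matrices are taken entrywise. The dependence of these objects on $X$ is omitted from the notation.

## 2 The iterative method and its boundary distance information

The distance from $X\in\mathcal F$ to the boundary is recorded in [6] by

$$
V_+:=P_+^TXP_+,\qquad V_-:=P_-^T(I-X)P_- .
$$

Both matrices lie between $O$ and $I$. With $B:=P_+^TXP_-$, we have

$$
X=P\begin{pmatrix}V_+&B\\ B^T&I-V_-\end{pmatrix}P^T. \tag{5}
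$$

The search direction and its optimality measure are

$$
D(X):=P\begin{pmatrix}V_+^{1/2}\Gamma_+V_+^{1/2}&\gamma B\\ \gamma B^T&V_-^{1/2}\Gamma_-V_-^{1/2}\end{pmatrix}P^T,
\qquad N(X):=\langle\nabla f(X)\mid D(X)\rangle. \tag{6}
$$

The next lemma contains all that we need to know about them.

**Lemma 2.1** *Let $X\in\mathcal F$.*

*(a) If $\gamma>0$, then $X-D(X)/\gamma\in\mathcal F$.*

*(b) $g(X)^2/n\le N(X)\le M g(X)$.*

**Proof:** (a) By (5) and (6),

$$
X-\frac{D(X)}{\gamma}=P\begin{pmatrix}W_+&O\\ O&I-W_-\end{pmatrix}P^T,
\qquad W_\pm:=V_\pm^{1/2}\Bigl(I-\frac{|\Gamma_\pm|}{\gamma}\Bigr)V_\pm^{1/2}.
$$

Since $O\preceq W_\pm\preceq V_\pm\preceq I$, this matrix belongs to $\mathcal F$.

(b) If $\gamma=0$, then $g(X)=N(X)=0$. Otherwise, the choice $Y=X-D(X)/\gamma$ in (2) gives $N(X)\le\gamma g(X)\le Mg(X)$.

For the lower bound, let $V:=\operatorname{diag}(V_+,V_-)$ and $Z:=V^{1/4}|\Gamma|V^{1/4}$. By (6),

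$$
N(X)=\sum_{\pm}\operatorname{Trace}\bigl(\Gamma_\pm V_\pm^{1/2}\Gamma_\pm V_\pm^{1/2}\bigr)=\|Z\|_F^2 .
$$

For $Y\in\mathcal F$, the diagonal entries of $P^TYP$ lie in $[0,1]$, so $\langle\nabla f(X)\mid Y\rangle\ge\operatorname{Trace}(\Gamma_-)$. Now (5), the Cauchy–Schwarz inequality and $\|V^{1/2}\|_F^2=\operatorname{Trace}(V)\le n$ give

$$
0\le g(X)\le\langle\nabla f(X)\mid X\rangle-\operatorname{Trace}(\Gamma_-)
=\operatorname{Trace}(|\Gamma|V)=\langle Z\mid V^{1/2}\rangle\le\sqrt{nN(X)}.\qquad\square
$$

By (b), $N$ is nonnegative and vanishes exactly at the stationary points. We now state the method of [6, Algorithm 2.3] with its stopping threshold set to zero.

---

**Algorithm 2.2** (Komatsu and Yamashita)

**Step 1:** Take $X^0\in\mathcal F$, $\Delta_0>0$, $0<\mu_1<1$, $\mu_2>\mu_1$ and $0<\eta_1<1<\eta_2$. Put $k=0$.

**Step 2:** If $N(X^k)=0$, stop.

**Step 3:** With $\gamma$ evaluated at $X^k$, put

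$$
S^k:=\frac{D(X^k)}{\|D(X^k)\|_F},\qquad b_k:=\frac{\|D(X^k)\|_F}{\gamma},
$$

$$
s_k:=\langle\nabla f(X^k)\mid S^k\rangle,\qquad h_k:=\langle S^k\mid\nabla^2f(X^k)\mid S^k\rangle .
$$

Let $\alpha_k$ minimize $q_k(\alpha):=f(X^k)-s_k\alpha+\tfrac12h_k\alpha^2$ over $0\le\alpha\le\min\{b_k,\Delta_k\}$.

**Step 4:** Put $\overline X^k:=X^k-\alpha_kS^k$ and

$$
r_k:=\frac{f(X^k)-f(\overline X^k)}{f(X^k)-q_k(\alpha_k)}.
$$

If $r_k\ge\mu_1$, the iteration is *successful* and $X^{k+1}:=\overline X^k$. Otherwise $X^{k+1}:=X^k$.

**Step 5:** Put

$$
\Delta_{k+1}:=\begin{cases}\eta_1\Delta_k&\text{if } r_k<\mu_1,\\ \Delta_k&\text{if }\mu_1\le r_k\le\mu_2,\\ \eta_2\Delta_k&\text{if } r_k>\mu_2.\end{cases}
$$

**Step 6:** Increase $k$ by one and go to Step 2.

---

Lemma 2.1(a) says that $X^k-b_kS^k\in\mathcal F$. By convexity, all trial points and iterates lie in $\mathcal F$, and (3) gives $b_k\le\sqrt n$.

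The usual condition $\mu_1<1$ is not listed in [6], but it is used there in the proof of Theorem 3.3, and the result is false without it. To see this, take $n=1$, $f(x)=x-x^3$ and the non-stationary point $X^0=1/2$. Then $S^0=1$ and $f(X^0-\alpha)=q_0(\alpha)+\alpha^3$. The ratio in Step 4 is therefore less than $1$ for every radius, and the method never moves if $\mu_1\ge1$.

## 3 Convergence properties

We abbreviate $f_k:=f(X^k)$, $g_k:=g(X^k)$ and $N_k:=N(X^k)$. If Algorithm 2.2 stops, it has found a stationary point. We therefore assume throughout this section that it does not stop, so that $N_k>0$ for all $k$. The analysis uses two constants,

$$
c:=\frac{\mu_1(1-\mu_1)}{2M^2\sqrt n},\qquad \theta:=\frac{c}{3nL}.
$$

### 3.1 Convergence along a subsequence

We begin with a single iteration.

**Lemma 3.1** *The following hold for every $k$.*

*(a) $f_k-f_{k+1}\ge cN_k\|X^{k+1}-X^k\|_F$.*

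*(b) If $\alpha_k<cN_k$, then $\alpha_k=\Delta_k$ and the iteration is successful.*

**Proof:** We have $N_k=\gamma s_kb_k$, where $0<\gamma\le M$, $0<s_k\le M$ and $0<b_k\le\sqrt n$. Hence

$$
cN_k\le b_k\qquad\text{and}\qquad cN_k\le\frac{\mu_1(1-\mu_1)}{2M}\,s_k. \tag{7}
$$

Since $q_k'(0)=-s_k<0$, the minimizer $\alpha_k$ is positive. It follows that $q_k'(\alpha_k)\le0$, that is, $h_k\alpha_k\le s_k$. Thus

$$
f_k-q_k(\alpha_k)=s_k\alpha_k-\tfrac12h_k\alpha_k^2\ge\tfrac12s_k\alpha_k>0. \tag{8}
$$

(a) Both sides vanish in an unsuccessful iteration. In a successful one, $\|X^{k+1}-X^k\|_F=\alpha_k$, and (8) and (7) give $f_k-f_{k+1}\ge\frac12\mu_1s_k\alpha_k\ge cN_k\alpha_k$.

(b) By (7), we have $\alpha_k<b_k$ and $2M\alpha_k<(1-\mu_1)s_k$. The second inequality gives $q_k'(\alpha_k)\le-s_k+M\alpha_k<0$, so $\alpha_k$ is the right endpoint $\min\{b_k,\Delta_k\}$. The first then forces $\alpha_k=\Delta_k$.

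By Taylor's theorem, $f(\overline X^k)-q_k(\alpha_k)\le\frac12(M-h_k)\alpha_k^2\le M\alpha_k^2$. Together with (8), this yields

$$
1-r_k=\frac{f(\overline X^k)-q_k(\alpha_k)}{f_k-q_k(\alpha_k)}\le\frac{2M\alpha_k}{s_k}<1-\mu_1.\qquad\square
$$

By (a), the bounded sequence $\{f_k\}$ is non-increasing. We denote its limit by $f_\infty$.

**Theorem 3.2** $\displaystyle\liminf_{k\to\infty}N_k=0$.

**Proof:** Otherwise there is $\epsilon>0$ with $N_k\ge\epsilon$ for all $k$. The radius shrinks only in an unsuccessful iteration, and then Lemma 3.1(b) gives $\Delta_{k+1}\ge\eta_1\alpha_k\ge\eta_1c\epsilon$. Hence

$$
\Delta_k\ge\delta:=\min\{\Delta_0,\eta_1c\epsilon\}\qquad\text{for all }k.
$$

Since the radius does not tend to zero, infinitely many iterations are successful. Lemma 3.1(b) also gives $\alpha_k\ge\min\{\Delta_k,c\epsilon\}\ge\delta$. By Lemma 3.1(a), each successful iteration lowers $f$ by at least $c\epsilon\delta$, which contradicts $f_k\to f_\infty$. $\square$

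### 3.2 Convergence along the whole sequence

We come to the main theorem. Its two limits are Theorems 3.6 and 3.7 of [6].

**Theorem 3.3** *The iterates of Algorithm 2.2 satisfy*

$$
\theta\,g(X^k)^3\le f(X^k)-f_\infty\qquad\text{for all }k. \tag{9}
$$

*Consequently,*

$$
\lim_{k\to\infty}N(X^k)=0\qquad\text{and}\qquad\lim_{k\to\infty}\underline f(X^k)=0 .
$$

**Proof:** We use the convexity of $t^3$ on $[0,\infty)$, then (4) together with $g_k^2\le nN_k$, and finally Lemma 3.1(a):

$$
g_k^3-g_{k+1}^3\ \le\ 3g_k^2(g_k-g_{k+1})\ \le\ 3nLN_k\|X^{k+1}-X^k\|_F\ \le\ \frac{f_k-f_{k+1}}{\theta}.
$$

Thus $f_k-\theta g_k^3$ is non-increasing. By Theorem 3.2 and $g_k^2\le nN_k$, it has a subsequence that tends to $f_\infty$. All of its terms are therefore at least $f_\infty$, which is (9). Hence $\underline f(X^k)=-g_k\to0$, and Lemma 2.1(b) gives $0\le N_k\le Mg_k\to0$. $\square$

The result for strongly convex functions [6, Corollary 3.8] follows directly.

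**Corollary 3.4** *Suppose that, for some $\nu>0$ and all $X,Y\in\mathcal F$,*

$$
f(Y)\ge f(X)+\langle\nabla f(X)\mid Y-X\rangle+\frac\nu2\|Y-X\|_F^2 .
$$

*Then $\{X^k\}$ converges to an optimal solution of (1).*

**Proof:** An optimal solution $X^*$ exists by compactness. The hypothesis and (2) give

$$
0\ge f(X^*)-f_k\ge-g_k+\frac\nu2\|X^*-X^k\|_F^2 .
$$

Hence $\|X^k-X^*\|_F^2\le2g_k/\nu$, which tends to zero by Theorem 3.3. $\square$

## 4 Conclusions and Future Directions

We derived the convergence theorem of Komatsu and Yamashita from one lemma on the search direction, one lemma on a single iteration, and the monotonicity of $f-\theta g^3$. The matrix structure of the direction enters only through Lemma 2.1. No continuity of the eigenvectors, of $D$ or of $N$ is needed, because the Lipschitz function $g$ is the only optimality measure compared at different points.

Inequality (9) turns any rate of convergence for the objective values into a rate for the gap at every iterate. We have not determined whether its exponent $3$ is the best possible for this direction. The question of second-order optimality raised in [6] is also not addressed here.
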